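# A Short Analysis of Multi-Pass Emek-Rosén

Claude

*Autonomous unpublished manuscript*

## Abstract

Barlow, Konrad and Nandasena extended the Emek-Rosén streaming algorithm for unweighted Set Cover to $p$ passes. They showed that, with suitable thresholds, its approximation factor is at most $8(p+1)\Delta^{1/(p+1)}$, where $\Delta$ is the size of the largest set.

In this paper, we prove their theorem from the definitions, using one short lemma and one sum. A potential function replaces the level-by-level count of chosen sets, and no induction on $p$ or optimisation is needed. For the same algorithm and thresholds, the proof gives the smaller factor $4(p+2)(\Delta/8)^{1/(p+1)}$.

For a single pass, the lemma gives the factor $3\sqrt{\Delta}$ in place of $4\sqrt{2}\sqrt{\Delta}$. We show that the constant 3 is best possible for this algorithm.

## 1 Introduction

The Set Cover problem asks for as few sets as possible, from a given collection of $m$ sets, whose union is a given universe of $n$ elements. When the collection is too large to store, it is natural to read it as a stream and remember only a few words about each element.

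Emek and Rosén [4] showed that an $O(\sqrt n)$-approximation can be found in this way in one pass. Chakrabarti and Wirth [3] obtained the factor $(p+1)n^{1/(p+1)}$ in $p$ passes with a different algorithm, Progressive Greedy, and proved that this order of growth is optimal in such space for constant $p$. They also built on the Emek-Rosén algorithm to find partial covers in several passes. For the trade-off between passes and larger amounts of space, see the recent work of Assadi and Sundaresan [1].

Barlow, Konrad and Nandasena [2] found that the Emek-Rosén algorithm performs well on real data, and introduced Multi-Pass Emek-Rosén, which reruns it on the poorly covered elements. Their main theorem [2, Theorem 6.1] bounds its approximation factor by $8(p+1)\Delta^{1/(p+1)}$, for explicit thresholds that depend on $p$ and the largest set size $\Delta$.

Theirs is the only proof of this theorem that we know. It imports two lemmas from [4]: one counts the poorly covered elements, and the other counts the sets chosen at each *level*. It sums the second over the levels, and differentiates to optimise a one-pass bound. This is the base case of an induction on $p$, whose step applies a strengthened hypothesis to a residual instance and requires another optimisation. A second induction, omitted in [2], then identifies the thresholds.

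**Our Contributions** We give a self-contained proof that does without the sum over levels, both optimisations and both inductions. We assign each element a weight, so that every high-level update made by the algorithm removes more than half a unit of total weight. This counts the updates of all high levels at once (Lemma 3.1). Adding up the passes gives the factor
$$4(p+2)(\Delta/8)^{1/(p+1)}$$
for the thresholds of [2] (Theorem 4.1). For all $p,\Delta\ge1$, this is smaller than the factor stated in [2], and also smaller than the sharper one in their induction hypothesis.

Lemma 3.1 and Theorem 4.1 make up the entire proof. As a by-product, we show that the unweighted one-pass algorithm has approximation factor at most $3\sqrt\Delta$ (Theorem 3.1). This is tight up to an additive constant for infinitely many $\Delta$ (Appendix A).

The ingredients have the following origins.[^1] Lemma 3.1(a) is the argument of [4, Lemma 2.7], with a factor of 2 saved. The inequality in Lemma 3.1(b) is essentially [4, Corollary 2.10]. We prove it differently, with a stripped-down form of the token argument that Gupta, Krishnaswamy, Kumar and Panigrahi [5, Section 2.3] use for dynamic Set Cover. Paying for a pass with the ratio of consecutive thresholds follows the analysis of Progressive Greedy [3, Lemmas 2.2 and 2.3].

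[^1]: Numbered references to [3, 4, 5] follow the arXiv versions.

## 2 Preliminaries

**2.1 Problem Definition** An instance consists of a universe $\mathcal U$ of size $n\ge1$ and a collection $\mathcal S$ of unweighted sets whose union is $\mathcal U$. We write $\Delta=\max_{S\in\mathcal S}|S|$ and let $\mathsf{Opt}$ be a smallest cover. We use only one property of $\mathsf{Opt}$: for every $R\subseteq\mathcal U$,
$$|R|\le \max_{S\in\mathcal S}|S\cap R|\cdot|\mathsf{Opt}|, \tag{2.1}$$
because $\mathsf{Opt}$ covers $R$. In particular, $n\le\Delta\cdot|\mathsf{Opt}|$.

**2.2 Streaming** In each pass, the sets of $\mathcal S$ arrive one by one in an arbitrary order, each with an identifier $\mathrm{id}(S)$. The output is a *cover certificate* $\chi$, which maps every element to the identifier of a set containing it. The size of the resulting cover is $|\mathrm{Im}(\chi)|$.

## 3 Emek-Rosén Algorithm

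For each element $x$, the algorithm stores an identifier $\mathrm{eid}(x)$ and an integer $\mathrm{eff}(x)$, called the *effectiveness* of $x$.

**Definition 3.1. (Level)** *A non-empty set $T$ has level $\mathrm{lev}(T)=\lceil\log_2|T|\rceil$.*

**Definition 3.2. (Effective subset)** *A set $T$ of elements is effective at a given moment if $\mathrm{eff}(x)<\mathrm{lev}(T)$ for all $x\in T$. The empty set is always effective.*

Algorithm 1 describes a pass over a subuniverse $V\subseteq\mathcal U$. The Emek-Rosén algorithm runs $\mathrm{Pass}(\mathcal U)$ and returns $\chi=\mathrm{eid}$.

**Algorithm 1:** $\mathrm{Pass}(V)$

```
1  foreach x ∈ V do eff(x) ← −1
2  foreach set S in the stream do
3      T ← a largest effective subset of S ∩ V
4      foreach x ∈ T do
5          eid(x) ← id(S);  eff(x) ← lev(T)
```

When $T$ is non-empty, we call lines 4–5 an *update of level* $\mathrm{lev}(T)$. Since $T$ is effective, no effectiveness decreases after line 1.

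**3.1 Approximation Factor** The following lemma contains all that we need to know about a pass.

**Lemma 3.1.** *Let $r\in\mathbb R$, and let $R$ be the set of elements of $V$ that finish $\mathrm{Pass}(V)$ with effectiveness at most $r$. Then:*

*(a) $|S\cap R|\le 2^r$ for every $S\in\mathcal S$, and hence $|R|\le2^r\cdot|\mathsf{Opt}|$;*

*(b) at most $2^{1-\lfloor r\rfloor}|V|$ updates have level greater than $r$.*

*Proof.* (a) Suppose that $A=S\cap R$ has more than $2^r$ elements, so that $\mathrm{lev}(A)>r$. When $S$ arrived, the elements of $A$ had effectiveness at most $r$, so $A$ was effective. Let $T$ be the subset chosen at that moment. Enlarging a set cannot lower its level, so $A\cup T$ was effective too, and the maximality of $T$ gives $A\subseteq T$. The elements of $A$ were therefore raised to $\mathrm{lev}(T)>r$, a contradiction. The bound on $|R|$ follows from (2.1).

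(b) Give each $x\in V$ the weight
$$w(x)=2^{-\max\{\mathrm{eff}(x),\,\lfloor r\rfloor\}}.$$
The total weight is initially at most $2^{-\lfloor r\rfloor}|V|$, never increases, and is never negative. Consider an update of level $\ell>r$, with subset $T$. For $x\in T$, both $\lfloor r\rfloor$ and the old value of $\mathrm{eff}(x)$ are at most $\ell-1$, so $w(x)$ falls from at least $2^{1-\ell}$ to $2^{-\ell}$. As $|T|>2^{\ell-1}$, the total weight falls by more than $1/2$. This can happen at most $2\cdot2^{-\lfloor r\rfloor}|V|$ times. ◻

With $r=-1$, part (a) says that $S\cap R$ is empty for every $S$, so $R$ is empty. Thus *a pass updates every element of $V$*, and in particular the output is a valid certificate.

Before turning to multiple passes, we record the one-pass bound. It is not needed in Section 4.

**Theorem 3.1.** *On every unweighted instance, the Emek-Rosén algorithm returns a cover of size at most $3\sqrt\Delta\cdot|\mathsf{Opt}|$.*

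*Proof.* Choose the integer $r$ for which $d=2^r$ lies in $[\sqrt\Delta,2\sqrt\Delta)$, and apply Lemma 3.1 with $V=\mathcal U$. Each identifier in the output was written by an update of level greater than $r$, or is held by an element of $R$. Hence
$$|\mathrm{Im}(\chi)|\le \frac{2n}{d}+|R|\le\Big(\frac{2\Delta}{d}+d\Big)\cdot|\mathsf{Opt}|\le3\sqrt\Delta\cdot|\mathsf{Opt}|,$$
where the last step is the inequality $(d-\sqrt\Delta)(d-2\sqrt\Delta)\le0$. ◻

## 4 Multi-Pass Emek-Rosén

The multi-pass algorithm takes thresholds $r_1,\dots,r_p$. After pass $j$, the elements with effectiveness above $r_j$ keep their identifiers for good, and the others go on to the next pass. Algorithm 2 restates [2, Algorithm 3], with names for the successive universes. The last of these, $\mathcal U_p$, does not affect the output and is used only in the analysis.

**Algorithm 2:** Multi-Pass Emek-Rosén

```
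1  U_0 ← U
2  for j ← 1 to p do
3      Pass(U_{j−1})
4      U_j ← { x ∈ U_{j−1} : eff(x) ≤ r_j }
5  return χ = eid
```

The thresholds prescribed in [2, Section 6.1], which require knowledge of $\Delta$, are
$$r_j=\frac{(p-j+1)\log_2\Delta+3j-p-1}{p+1}.$$
Equivalently,
$$2^{r_j}=\frac{\Delta}{2q^{\,j}},\qquad\text{where } q=(\Delta/8)^{1/(p+1)}. \tag{4.1}$$

**4.1 Approximation Factor** We can now prove the main theorem.

**Theorem 4.1.** *For every $p\ge1$ and every unweighted instance, $p$-pass Emek-Rosén with the thresholds (4.1) returns a cover of size at most*
$$4(p+2)(\Delta/8)^{1/(p+1)}\cdot|\mathsf{Opt}|\;<\;8(p+1)\Delta^{1/(p+1)}\cdot|\mathsf{Opt}|.$$

*Proof.* An element of $\mathcal U_{j-1}\setminus\mathcal U_j$ receives its final identifier in pass $j$, from an update of level greater than $r_j$. By Lemma 3.1(b) and $\lfloor r_j\rfloor>r_j-1$, there are at most $4|\mathcal U_{j-1}|/2^{r_j}$ such updates. The remaining elements, those of $\mathcal U_p$, contribute at most one identifier each.

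We have $|\mathcal U_0|\le\Delta\cdot|\mathsf{Opt}|$, and Lemma 3.1(a) gives $|\mathcal U_j|\le2^{r_j}\cdot|\mathsf{Opt}|$ for $j\ge1$. Therefore
$$\frac{|\mathrm{Im}(\chi)|}{|\mathsf{Opt}|}\le\frac{4\Delta}{2^{r_1}}+\sum_{j=2}^{p}\frac{4\cdot2^{r_{j-1}}}{2^{r_j}}+2^{r_p}. \tag{4.2}$$
By (4.1) and $\Delta=8q^{p+1}$, the right-hand side equals $8q+4(p-1)q+4q=4(p+2)q$. ◻

The induction in [2] establishes a somewhat sharper factor than their theorem states, namely
$$\alpha_p=(p+1)8^{p/(p+1)}\Delta^{1/(p+1)}-p=8(p+1)q-p.$$
Theorem 4.1 implies this as well, since $q\ge8^{-1/2}>1/4$ gives $\alpha_p-4(p+2)q=p(4q-1)>0$.

We also note that (4.2) holds for arbitrary real thresholds. The experiments of [2] use $r_j=(p-j)\lceil\log_2\Delta\rceil/p$ instead of (4.1). For this choice, the last term of (4.2) is 1 and each of the other $p$ terms is at most $4(2\Delta)^{1/p}$. The implemented algorithm therefore has approximation factor at most $4p(2\Delta)^{1/p}+1$.

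## 5 Conclusions and Future Work

The guarantee of Multi-Pass Emek-Rosén follows from two facts about a pass: it leaves few poorly covered elements in any one set, and each of its high-level updates uses up a fixed amount of potential. For one pass, these facts give the exact leading constant. We have not determined the exact constant for $p\ge2$, and it would be interesting to know which thresholds minimise it.

## A Tightness of Theorem 3.1

**Lemma A.1.** *For every integer $k\ge2$, there is a stream with $\Delta=4^k+3\cdot2^k-1$ and $|\mathsf{Opt}|=1$ on which the one-pass Emek-Rosén algorithm returns more than $3\sqrt\Delta-11/2$ sets.*

*Proof.* Let $F$ be a set of $4^k$ elements. Put $a_k=2^k$, and $a_\ell=2^{2k+1-\ell}$ for $k<\ell\le2k+1$. These numbers sum to $c=3\cdot2^k-1$.

The stream begins with rounds $\ell=k,\dots,2k+1$, in this order. Round $\ell$ presents $a_\ell$ pairwise disjoint sets, each consisting of $2^{\ell-1}$ elements of $F$ and one new element. This is possible because $a_\ell2^{\ell-1}\le4^k$. The stream ends with the whole universe, so $|\mathsf{Opt}|=1$ and $\Delta=n=4^k+c\le2^{2k+1}$.

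A set of round $\ell$ has level $\ell$, and all its elements have effectiveness below $\ell$ when it arrives. It is therefore chosen in full. After the rounds, each new element holds the identifier and level of its own set, and all of $F$ has effectiveness $2k+1$. The number of elements with effectiveness at most $i$ is then:

- $0$ for $i<k$;
- exactly $2^i$ for $i=k$ and $i=k+1$;
- at most $c<2^i$ for $k+2\le i\le2k$;
- $n\le2^i$ for $i\ge2k+1$.

An effective set of level $i+1$ would contain more than $2^i$ such elements, so the final set causes no update. The output thus consists of the $c$ earlier sets. Finally, $\Delta<(2^k+3/2)^2$ gives $c>3\sqrt\Delta-11/2$. ◻
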